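# Limits of Delay-Adaptive Compensation for 3-D Formations: A Divergence Threshold and a Globally Stable Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether the local stability theorem of Wang, Diagne and Qi for delay-adaptive formation control on a cylinder can be made global. The formation error obeys a reaction–diffusion PDE with a real reaction coefficient and open-loop growth rate $\mu_0>0$. The leaders have an unknown delay in $[\underline D,\overline D]$, and the plant and actuator states are measured. For the complex-valued dynamics of the horizontal coordinates, with $\underline D$ bounded away from zero, the answer is decided up to a constant factor by the number $(1-\underline D/\overline D)e^{\mu_0\overline D}$. When this number is small, the loop is globally exponentially stable without any adaptation. When it is large, we construct, for every adaptation gain, a smooth initial state whose solution diverges exponentially, although the initial estimate equals the true delay $\underline D$. Diverging solutions also exist for the parameters of the original numerical example. Finally, we prove that a dynamic normalization of the same update law, with a small gain, gives global stability and regulation for arbitrary positive delay bounds.

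## 1 Introduction

PDE models describe large groups of vehicles or robots with a complexity that does not grow with the number of agents, and they turn leader-driven deployment into boundary control [2]. A known delay at the leaders can be compensated by predictor feedback [3], following the design for the reaction–diffusion equation in [4]. When only bounds on the delay are available, the predictor is supplied with an estimate that is updated online.

Normalized Lyapunov update laws with a small gain give global stability for linear ODEs [5] and for first-order hyperbolic PIDEs [6]. For boundary-controlled parabolic plants, the Lyapunov designs in [7] (on an interval) and [1] (on a cylinder) are proved stable only locally. The authors of [1] attribute this restriction to the unbounded input operator and to the nonlinear terms of the target system, and a similar explanation appears in [6]. To our knowledge, it has remained open whether the restriction belongs to the proof, to the update law, or to the plant.

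Instability examples have a long history in model reference adaptive control. Unbounded solutions of an associated error system were found in [8], and the need for normalization was demonstrated in [9], which is the closest antecedent of our negative result. Bang-bang motion of a projected estimate under high gain is discussed in [10], and square waves in singularly perturbed delay equations are studied in [11]. These works do not concern the estimation of a delay.

We show that the restriction belongs to the update law. Under the assumptions stated in the abstract, the law of [1] stabilizes globally only on intervals that are, up to a constant factor, short enough to need no adaptation. On longer intervals, the estimate can switch rapidly between its two bounds. Each switch reaches the plant one delay later and triggers a switch in the opposite direction. The pattern therefore sustains itself, while the averaged controller destabilizes the plant. The matching stability result is a small-gain argument in the spirit of [12]. We then make the law global by combining the logarithmic Lyapunov function used in [5, 6] with dynamic normalization, a classical device of robust adaptive control [13], and a smoothing estimate for the closed loop.

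Section 2 recalls the model and Section 3 the controller. The results are stated in Section 4 and proved in Section 5. Section 6 treats the numerical example of [1], and Section 7 concludes.

**Notation:** $\mathrm j=\sqrt{-1}$, and $\|\cdot\|$ is the $L^2$ norm in the spatial variables of its argument. We write $a\asymp b$ when $a/b$ lies between two positive constants. The symbol $\langle x\rangle$ stands for any number of modulus at most $x$.

## 2 PDE model of the formation

The agents are indexed by $s\in(0,1)$ and a $2\pi$-periodic angle $\theta$. After the desired formation is subtracted and the advection term is removed, the model of [1] reads

$$\partial_t\phi=\partial_s^2\phi+\partial_\theta^2\phi+\lambda\phi,\qquad \phi(0,\theta,t)=0,\qquad \phi(1,\theta,t)=\vartheta(0,\theta,t),\tag{1}$$

$$D\,\partial_t\vartheta=\partial_s\vartheta,\qquad \vartheta(1,\theta,t)=\Phi(\theta,t).\tag{2}$$

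Here $\Phi$ is the input of the leaders and $\vartheta(s,\theta,t)=\Phi(\theta,t+D(s-1))$. The error $\phi$ is complex-valued for the two horizontal coordinates and real-valued for the vertical one.

**Assumption 1.** The coefficient $\lambda$ is real and $\lambda>\pi^2$. The delay satisfies $0<\underline D\le D\le\overline D$ with known bounds. Both $\phi$ and $\vartheta$ are measured.

## 3 The delay-adaptive boundary controller

### 3.1 Fourier series expansions

Write $\phi=\sum_n\phi_n(s,t)e^{\mathrm jn\theta}$, and likewise for the other variables. For a fixed $n$ and $i\ge1$, put

$$a_i=\lambda-n^2-i^2\pi^2,\qquad \mu_n=a_1,\qquad b_i=\sqrt2(-1)^{i+1}i\pi .$$

Then $\phi_n=\sum_ib_iy_i(t)\sqrt2\sin(i\pi s)$, where

$$\dot y_i=a_iy_i+\Phi_n(t-D).\tag{3}$$

Let $k$ be the smooth backstepping kernel of [1, 4], which solves $k_{ss}-k_{\xi\xi}=\lambda k$, $k(s,0)=0$, $k(s,s)=-\lambda s/2$. The boundedly invertible transformation $w_n=\phi_n-\int_0^sk(s,\xi)\phi_n(\xi)\,d\xi$ gives $\partial_tw_n=\partial_s^2w_n-n^2w_n$ and $w_n(0,t)=0$. Define

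$$c_i=b_i\int_0^1k(1,\xi)\sqrt2\sin(i\pi\xi)\,d\xi,\qquad G(t)=-\sum_ic_ie^{a_it},$$

$$F_z(t)=\sum_i\frac{c_ie^{a_it}}{z-a_i},\qquad R(z)=1-F_z(0).$$

The $c_i$ do not depend on $n$, and integration by parts shows that they are bounded. A solution $\phi_n$ proportional to $e^{zt}$ satisfies $w_n(1)=R(z)\phi_n(1)$ and $\partial_sw_n(0)=\partial_s\phi_n(0)$. Hence

$$R(z)=\frac{\sqrt{z+n^2-\lambda}\,\sinh\sqrt{z+n^2}}{\sqrt{z+n^2}\,\sinh\sqrt{z+n^2-\lambda}}=\prod_{i\ge1}\Big(1+\frac{\lambda}{z-a_i}\Big).\tag{4}$$

The Laplace transform of $G$ is $R-1$. Expanding the product expresses $G$ as a sum of convolutions of the positive functions $\lambda e^{a_it}$. In particular,

$$G(t)\ge\lambda e^{\mu_nt},\qquad G(t)e^{-\mu_nt}\to-c_1>0\quad(t\to\infty).\tag{5}$$

### 3.2 Control law, target system and update law

Let $d=\hat D(t)$ be the current estimate and $\tilde D=D-\hat D$. In the above coordinates, the actuator transformation and the controller of [1, Section 3.1] are

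$$h_n(s)=\vartheta_n(s)-\sum_ic_ie^{a_ids}y_i+d\int_0^sG(d(s-\xi))\vartheta_n(\xi)\,d\xi,\tag{6}$$

$$\Phi_n=\sum_ic_ie^{a_id}y_i-d\int_0^1G(d(1-\xi))\vartheta_n(\xi)\,d\xi.\tag{7}$$

Thus $h_n(1,t)=0$ and $w_n(1,t)=h_n(0,t)$. For a locally Lipschitz estimate, differentiation along characteristics gives

$$D\partial_th_n=\partial_sh_n-\tilde DP_n+D\dot{\hat D}\,\partial_dh_n,\qquad P_n(s)=\sum_ic_ia_ie^{a_ids}y_i-G(ds)\vartheta_n(0).\tag{8}$$

The function $P$ is called $P_1$ in [1]. The update law of [1] is

$$\dot{\hat D}=\varrho\operatorname{Proj}\{\tau\},\qquad \tau=-2\operatorname{Re}\int_0^1\!\!\int_{-\pi}^{\pi}(1+s)\bar hP\,d\theta\,ds,\tag{9}$$

where $\operatorname{Proj}$ sets the velocity to zero when it points out of $[\underline D,\overline D]$.

**Remark 1.** We use the modal form (7) of the controller because it is the form that yields the target system of [1]. For complex states we read the product $hP_1$ in [1] as a real inner product, as the Lyapunov computation requires. Our real-valued examples do not depend on this reading.

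### 3.3 Basic estimates

We measure the state by

$$X_n=\|\phi_n\|+\|\vartheta_n\|_{L^\infty(0,1)},\qquad \mathcal E=\sum_nX_n^2 .$$

Since $\mathcal E\le C(\|\phi\|^2+\|\vartheta\|_{H^1}^2)$, this norm is weaker than the one in [1].

**Lemma 1.** *Let $\hat D(\cdot)$ be measurable with values in $[\underline D,\overline D]$. The loop (1), (2), (7) has a unique solution whenever $\mathcal E(0)<\infty$. The following hold with constants that depend only on $\lambda,\underline D,\overline D$.*

*(i) $X_n(t)\le CX_n(t')$ for $0\le t-t'\le3D$, and $X_n(t)\le C(\|\phi_n(t')\|+\|\vartheta_n(t')\|)$ for $2D\le t-t'\le3D$.*

*(ii) For almost every $t$, $\|h_n\|_{L^\infty}+\|P_n\|_{L^1}\le CX_n$, and the same bound holds for $\partial_dh_n$ and $\partial_dP_n$. In particular, $|\tau|\le C\mathcal E$.*

*(iii) $\|\partial_dh_n\|\le C(\|\phi_n\|+\|\vartheta_n\|)$, and $\|\phi_n\|+\|\vartheta_n\|\asymp\|w_n\|+\|h_n\|$.*

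*Proof.* Uniformly in $n$, and for bounded $u>0$,

$$G(u)+u|G'(u)|\le Cu^{-1/2},\quad \sum_i|c_iy_i|\le C\|\phi_n\|,\quad \int_0^1|a_i|(1+|a_i|s)e^{a_ids}ds\le C.$$

These bounds give (ii). They also give (iii), by Young's inequality and the Neumann series for the Volterra operator in (6).

For (i), take $t'=0$. Variation of constants in (3) yields, for $t\le3D$,

$$|\Phi_n(t)|\le C\|\phi_n(0)\|+C\int_{-D}^t\frac{|\Phi_n(u)|\,du}{(t-u)^{1/2}},\qquad \|\phi_n(t)\|\le C\|\phi_n(0)\|+C\int_0^t\frac{|\Phi_n(u-D)|\,du}{(t-u)^{3/4}}.$$

The part of the first integral over $[-D,0]$ is at most $C\|\vartheta_n(0)\|_{L^\infty}$. By Cauchy–Schwarz it is also at most $Ct^{-1/8}\|\vartheta_n(0)\|$. The singular Gronwall inequality [14, Section 7.1] now gives both claims in (i). Successive approximation gives existence and uniqueness. ∎

Applied to differences, these estimates show that $\tau$ is a causal functional of $\hat D(\cdot)$ which, on bounded time intervals, is bounded and Lipschitz in the supremum norm. Solutions of $\dot x_l=\operatorname{Proj}\{f_l(t)\}$ with a common initial value satisfy $|x_1-x_2|(t)\le\int_0^t|f_1-f_2|$. Picard iteration therefore gives a unique global solution of the adaptive loop. The same argument applies to the law (11) below.

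## 4 The main results

Define the uncertainty index of the $n$-th mode by

$$\mathcal N_n=(1-\underline D/\overline D)\,e^{\mu_n\overline D}.$$

**Theorem 1.** *Let Assumption 1 hold and let $\delta>0$. There are positive constants $c_*(\lambda)$ and $C_*(\lambda,\delta)$ with the following properties.*

*(a) Suppose $\mathcal N_0\le c_*$. For every $D\in[\underline D,\overline D]$ and every measurable estimate with values in this interval, in particular every constant one, the loop (1), (2), (7) satisfies*

$$\mathcal E(t)\le Ce^{-2t/\max\{1,\overline D\}}\mathcal E(0),\qquad C=C(\lambda,\underline D,\overline D).$$

*(b) Suppose $\underline D\ge\delta$ and $\mathcal N_n\ge C_*$ for some $n\ge0$ with $\mu_n>0$. Let the true delay satisfy*

$$D=\underline D\qquad\text{or}\qquad\underline D<D\le\overline D-6\mu_n^{-1}\log\overline D .$$

*For every $\varrho>0$ and either choice of $\hat D(0)\in\{\underline D,\overline D\}$, the adaptive loop (1), (2), (7), (9) has a $C^\infty$ initial state, compatible to all orders, such that for some $c>0$*

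$$\|\phi(\cdot,\cdot,t)\|\ge c\,\mathcal N_n^{\,t/(2D)},\qquad t\ge0 .$$

*If $n\ge1$, the solution can be chosen real-valued.*

**Remark 2.** Take $n=0$ and $\underline D\ge\delta$. For the horizontal dynamics, the largest width $\overline D-\underline D$ on which (9) is globally stabilizing is then of exact order $\overline De^{-\mu_0\overline D}$ as $\overline D\to\infty$. A frozen estimate attains the same order. The choice $\hat D(0)=D=\underline D$ shows that adaptation can destroy the stability of an exactly tuned predictor. For the real-valued vertical dynamics, part (b) needs $\mu_1>0$ and gives the exponent $\mu_1=\mu_0-1$.

To repair the law, put $S=\|w\|^2+\|h\|^2$ and $\|w\|_*^2=2\pi\sum_{n,i}|w_{n,i}|^2/(i\pi)^2$, where $w_{n,i}$ are the coefficients of $w_n$ in the basis $\sqrt2\sin(i\pi s)$. Define

$$\dot m=-m+\tfrac12S,\quad m(0)=0,\qquad E=\int_0^1\!\!\int_{-\pi}^{\pi}(1+s)|h|^2d\theta\,ds+\frac{\|w\|_*^2+m}{\overline D},\tag{10}$$

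$$\dot{\hat D}=\varrho\operatorname{Proj}\Big\{\frac{\tau}{1+E}\Big\}.\tag{11}$$

**Theorem 2.** *Under Assumption 1 there is $\varrho_*(\lambda,\underline D,\overline D)>0$ such that the following holds for $0<\varrho<\varrho_*$. For a constant $\mathcal R=\mathcal R(\lambda,\underline D,\overline D,\varrho)$, every solution of (1), (2), (7), (10), (11) with $\mathcal E(0)<\infty$ and $\hat D(0)\in[\underline D,\overline D]$ satisfies*

$$\mathcal E(t)+\tilde D(t)^2\le\mathcal R\big(\mathcal E(0)+\tilde D(0)^2\big),\qquad t\ge0 .$$

*Moreover, $\phi$ and $\vartheta$ tend to zero uniformly on the cylinder.*

## 5 Proof of the main results

We prove the theorems by

1. finding an unstable root of an averaged loop at which the update law reverses the delayed estimate,
2. solving the linear loop for rapidly switching estimates,
3. closing the adaptation loop by a fixed point, which gives Theorem 1(b),
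4. proving Theorem 1(a) by a small-gain estimate,
5. and proving Theorem 2 with a Lyapunov function.

In the first three steps, $n$ is fixed with $\mu_n>0$ and is dropped from the notation.

**(1) A root of the averaged loop**

Let $\Phi(t)=e^{\sigma(t+D)}$ and $y_i=e^{\sigma t}/(\sigma-a_i)$, with $\sigma$ not real, and put $z=\sigma D/d$. The right side of (7) then equals $v(d)\Phi(t)$, where

$$v(d)=1-R(z)+e^{-\sigma D}\big(F_\sigma(d)-F_z(d)\big).\tag{12}$$

Evaluate $h$ and $P$ at $t=0$, replacing the point value $\vartheta(0)$ in $P$ by $v(d')$. The variable $d'$ will stand for $\hat D(t-D)$. This leads to

$$T(d,d')=-\operatorname{Re}\int_0^1(1+s)\,\overline{\big[R(z)e^{\sigma Ds}-F_\sigma(ds)+F_z(ds)\big]}\,\big[F_\sigma'(ds)-G(ds)v(d')\big]\,ds.\tag{13}$$

We call $\sigma$ a *switching root* if $\alpha=\operatorname{Re}\sigma$ is positive and differs from every $a_i$, if

$$v(\underline D)+v(\overline D)=2,\tag{14}$$

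and if there are levels $\underline D<d_1<d_2<\overline D$ such that:

- **(S1)** $T(d,\underline D)>0>T(d,\overline D)$ for all $d\in[\underline D,\overline D]$;
- **(S2)** $T>0$ on $[d_2,\overline D]\times[\underline D,d_2]$;
- **(S3)** $T<0$ on $\{\underline D\}\times[d_1,\overline D]$ and on $[\underline D,d_1]\times[d_2,\overline D]$.

**Proposition 1.** *Under the hypotheses of Theorem 1(b), with $C_*$ large enough, there is a switching root with $\alpha D\ge\frac23\log\mathcal N_n$.*

The proof is given in Appendix A. Theorem 1(b) then follows from the next statement, which Steps 2 and 3 establish.

**Proposition 2.** *Let $\sigma$ be a switching root, $\varrho>0$ and $\hat D(0)\in\{\underline D,\overline D\}$. For each $\alpha'<\alpha$, the loop (1), (2), (7), (9) has a solution with smooth compatible initial data and $\|\phi(t)\|\ge ce^{\alpha't}$, $c>0$. It can be chosen real-valued if $n\ge1$.*

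**(2) The linear loop under rapid switching**

Choose $\frac34\alpha<\alpha_1<\alpha<\alpha_2$ so that $[\alpha_1,\alpha_2]$ contains no $a_i$. Call $\Phi:\mathbb R\to\mathbb C$ *admissible* if $|\Phi(t)|\le C(e^{\alpha_1t}+e^{\alpha_2t})$. *Weak convergence* will mean convergence as distributions with a common constant $C$.

For admissible $\Phi$, equation (3) has a unique admissible solution. It is obtained by integrating from $-\infty$ if $a_i<\alpha$, and from $+\infty$ otherwise. The functions $i^2y_i$ are admissible with a common constant.

With these $y_i$, the right side of (7) is a convolution $K_d*\Phi$. The kernel has a singularity of order $u^{-1/2}$ at the origin and is locally bounded elsewhere. For $l=1,2$, the map $d\mapsto e^{-\alpha_lu}K_d(u)$ is continuous into $L^1\cap L^{3/2}$. The two-sided Laplace transform satisfies $\hat K_d(\sigma)=v(d)$.

Put $\bar K=\frac12(K_{\underline D}+K_{\overline D})$. Its transform is analytic near the strip $\alpha_1\le\operatorname{Re}z\le\alpha_2$ and tends to zero at infinity, so it equals $1$ at only finitely many points of the strip. Adjust $\alpha_1$ so that none of these points has real part $\alpha_1$.

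Let $\mathcal T_\Phi(d,d',t)$ be the value of $-\operatorname{Re}\int_0^1(1+s)\bar hP\,ds$ at time $t$ with parameter $d$, with $\vartheta(0,t)$ in $P$ replaced by $(K_{d'}*\Phi)(t-D)$. As in Lemma 1(ii), it is Lipschitz in $d$, locally uniformly in $t$.

It is also jointly continuous in $(\Phi,d,d',t)$ for weak convergence of $\Phi$. Indeed, $P$ converges pointwise under the majorant $Cs^{-1/2}$, and hence in $L^1$. The function $h-\vartheta$ converges pointwise and boundedly, and $\vartheta$ converges weak-$*$ in $L^\infty$.

Let $J$ be a large odd integer and set

$$\ell=D/J,\qquad t_k=(k+\tfrac12)\ell,\qquad\omega_k=\min\{1,e^{-\alpha t_k}\},\qquad k\in\mathbb Z.$$

Let $\hat D_J$ be the square wave that jumps between $\underline D$ and $\overline D$ at the times $t_k$ and has the prescribed value at $t=0$. Call the intervals $|t-t_k|\le\ell^2\omega_k$ the *layers*.

Fix locally Lipschitz functions $D_-\le D_+$ with values in $[\underline D,\overline D]$. We require that both equal $\hat D_J$ outside the layers, and that $D_-=\underline D$, $D_+=\overline D$ on the middle half of every layer. Let $\mathcal A$ be the set of continuous functions between $D_-$ and $D_+$. It is convex and closed under locally uniform convergence.

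**Lemma 2.** *For all large odd $J$ there are numbers $\sigma_J\to\sigma$ and, for each $\hat D\in\mathcal A$, a continuous admissible solution $\Phi=\Phi[\hat D]$ of*

$$\Phi(t)=(\mathcal L\Phi)(t):=(K_{\hat D(t)}*\Phi)(t),\qquad t\in\mathbb R.$$

*It depends weakly continuously on $\hat D$. Along every sequence with $J\to\infty$, $\hat D\in\mathcal A$ and $t\ge-D$, the functions $e^{-\sigma_Jt}\Phi(t+\cdot)$ converge weakly to $e^{\sigma\cdot}$.*

*Proof.* We use the following fact, which follows by approximating the kernels with step functions.

(F) *If the functions $f_J$ are uniformly bounded, and their integrals over intervals of length at most one tend to zero uniformly, then $\|K*f_J\|_\infty\to0$ uniformly for $K$ in a compact subset of $L^1$.*

*The square wave.* For $z$ in a small closed disc about $\sigma$, define on bounded $2\ell$-periodic functions

$$(B_z\psi)(t)=\int K_{\hat D_J(t)}(u)e^{-zu}\big(\psi(t-u)-\operatorname{mean}\psi\big)\,du .$$

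By (F), $\|B_z\|\to0$ uniformly. Hence $\psi_z=(1-B_z)^{-1}\hat K_{\hat D_J(\cdot)}(z)$ is uniformly bounded and analytic in $z$, and its mean tends uniformly to the transform of $\bar K$. By (14) and Hurwitz's theorem, the mean equals $1$ at some $\sigma_J\to\sigma$. Then $\Phi_J=e^{\sigma_Jt}\psi_{\sigma_J}$ solves the equation with the estimate $\hat D_J$.

*Invertibility.* We use a device from the theory of collectively compact operators [15]. Let $Y$ be the space with norm $\|e^{-\alpha_1t}\Phi\|_\infty$, and let $\bar{\mathcal L}\Phi=\bar K*\Phi$. By Wiener's lemma, $Q=(1-\bar{\mathcal L})^{-1}$ exists on $Y$.

For $\|\Phi\|_Y\le1$, the functions $e^{-\alpha_1t}(K_{\overline D}-K_{\underline D})*\Phi$ are uniformly bounded and uniformly equicontinuous. Outside the layers, $e^{-\alpha_1t}(\mathcal L-\bar{\mathcal L})\Phi$ is such a function times a square wave of zero mean. The layers have density at most $2\ell$. Thus (F) gives, uniformly over $\mathcal A$,

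$$\|\mathcal L(\mathcal L-\bar{\mathcal L})\|+\|\bar{\mathcal L}(\mathcal L-\bar{\mathcal L})\|\to0 .$$

Since $Q=1+Q\bar{\mathcal L}$, the square of $\mathcal M=(\mathcal L-\bar{\mathcal L})Q$ tends to zero in norm. Therefore $1-\mathcal L=(1-\mathcal M)(1-\bar{\mathcal L})$ has a uniformly bounded inverse on $Y$.

*The correction.* The function $f=\mathcal L\Phi_J-\Phi_J$ is supported in the layers and is bounded by $Ce^{t\operatorname{Re}\sigma_J}$. Since $0<3(\alpha-\alpha_1)<\frac34\alpha$,

$$\|e^{-\alpha_1t}f\|_{L^3}^3\le C\ell^2\sum_k\omega_ke^{3(\operatorname{Re}\sigma_J-\alpha_1)t_k}\le C\ell .$$

Hölder's inequality gives $\|\mathcal Lf\|_Y\le C\ell^{1/3}$. Put

$$\Phi=\Phi_J+f+\Xi,\qquad\Xi=(1-\mathcal L)^{-1}\mathcal Lf .$$

Then $\Phi=\mathcal L\Phi$, so $\Phi$ is continuous. The stated weak limit holds because $\psi_{\sigma_J}$ has mean one and period $2\ell$, the layers have vanishing density, and $\|\Xi\|_Y\to0$.

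Finally, fix $J$ and let the estimates converge in $\mathcal A$. Every weak-$*$ limit point of the corresponding $\Xi$ solves the limiting equation $\Xi=\mathcal L(\Xi+f)$, whose solution in $Y$ is unique. This proves continuous dependence. ∎

By Lemma 2 and the continuity of $\mathcal T$, as $J\to\infty$,

$$e^{-2(t-D)\operatorname{Re}\sigma_J}\,\mathcal T_{\Phi[\hat D]}(d,d',t)\to T(d,d'),\qquad e^{-\sigma_J(t-D)}y_1(t)\to\frac1{\sigma-a_1},$$

uniformly in $t\ge0$, $d$, $d'$ and $\hat D\in\mathcal A$. We now fix a large $J$ with $\ell<\frac14$ and $\operatorname{Re}\sigma_J>\max\{\alpha',\alpha_1\}$. On each of the compact sets in (S1)–(S3), $\mathcal T_{\Phi[\hat D]}$ then has the sign of $T$. On these sets, for some $c_0>0$ and all $t\ge0$,

$$|\mathcal T_{\Phi[\hat D]}(d,d',t)|\ge c_0e^{\alpha t},\qquad\text{and also}\qquad|y_1(t)|\ge c_0e^{\alpha't}.\tag{15}$$

**(3) Closing the adaptation loop**

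Call $[k\ell,(k+1)\ell]$ the $k$-th *cell*. It is *rising* or *falling* according to the jump of $\hat D_J$. Its *level* is $d_2$ if it is rising and $d_1$ if it is falling. Because $J$ is odd, the cells $k$ and $k-J$, which are one delay apart, are of opposite types.

With $C_1=2e^{\alpha D}/(1-e^{-\alpha D})$ we have

$$2\omega_{k-J}\le C_1\omega_k\quad(k\in\mathbb Z),\qquad 2\sum_{l\ge0}\omega_{k+lJ}\le C_1\omega_k\quad(k\ge-J).\tag{16}$$

Set $\eta=\ell^2/(4C_1)$. Choose an amplitude $A$ so large that

$$4\pi\varrho A^2c_0e^{\alpha t}\ge\frac{\overline D-\underline D}{\eta\omega_k}\quad\text{on every cell }k\ge0.\tag{17}$$

Take $\hat D\in\mathcal A$ and offsets $p=(p_{-J},\dots,p_{-1})\in[-C_1\eta,0]^J$, and put $p_k=0$ for $k<-J$. We define a function $D^\sharp$ as follows. On a cell $k<0$, it is a translate of a fixed $C^\infty$ rising or falling profile that joins the two bounds. It is strictly monotone on $|t-t_k-p_k|\le\eta$, constant on either side, and equal to the level of the cell at $t_k+p_k$. For $t\ge0$, it is the solution, obtained by steps, of

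$$\dot D^\sharp(t)=\operatorname{Proj}\big\{4\pi\varrho A^2\,\mathcal T_{\Phi[\hat D]}(D^\sharp(t),D^\sharp(t-D),t)\big\}.\tag{18}$$

*Claim.* In every cell $k$, $D^\sharp$ attains the level at exactly one time $t_k+p_k$. It equals the starting bound of the cell before $t_k+p_k-2\eta\omega_{k-J}$, and the other bound after $t_k+p_k+\eta\omega_k$. Moreover,

$$0\le p_k-p_{k-J}\le2\eta\omega_{k-J}\qquad(k\ge0).\tag{19}$$

For $k<0$ this holds by construction, and we proceed by induction. By (16) and (19), all the times below lie within $2C_1\eta=\ell^2/2$ of $t_k$, and hence inside the cell.

Suppose that cell $k\ge0$ is rising, and put $t^*=t_k+p_{k-J}$.

- Before $t^*$, the delayed value exceeds $d_1$. By (S3), $D^\sharp$ stays at $\underline D$.
- After $t^*+\eta\omega_{k-J}$, the delayed value is $\underline D$. By (S1), (15) and (17), $D^\sharp$ reaches $d_2$ no later than $t^*+2\eta\omega_{k-J}$. This gives (19).
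- At all times after $t^*$, the delayed value is below $d_1$. Once $D^\sharp$ reaches $d_2$, (S2) and (17) make it increase strictly to $\overline D$ within time $\eta\omega_k$ and remain there.

In a falling cell, the delayed value is below $d_2$ before $t^*$, so (S2) holds $D^\sharp$ at $\overline D$. Then (S1) brings it to $d_1$ by the time $t^*+2\eta\omega_{k-J}$. The second part of (S3) completes the transition. This proves the claim.

For $-J\le k<0$, let $\Delta_k=\lim_{l\to\infty}(p_{k+lJ}-p_k)\in[0,C_1\eta]$. Consider the map

$$(\hat D,p)\longmapsto\big(\max\{D_-,\min\{D^\sharp,D_+\}\},\,-\Delta\big)$$

of $\mathcal A\times[-C_1\eta,0]^J$ into itself. The function $D^\sharp$ depends continuously on $(\hat D,p)$. So does each $p_k$, since it marks a unique crossing, and the limits $\Delta_k$ are uniform. The map is therefore continuous. Its range is uniformly Lipschitz on each bounded time interval, and hence relatively compact. The Schauder–Tychonoff theorem provides a fixed point.

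At the fixed point, $p_k\to0$ as $k\to\infty$. By (16) and (19), $|p_k|\le C_1\eta\omega_k$. Every transition thus lies in the middle half of its layer. The truncation is inactive, and $D^\sharp=\hat D$.

Consequently $(K_{\hat D(t-D)}*\Phi)(t-D)=\Phi(t-D)$, and (18) is exactly the law (9) for the input $A\Phi(t)e^{\mathrm jn\theta}$. If $n\ge1$, it is also (9) for the real input $\sqrt2A\operatorname{Re}(\Phi(t)e^{\mathrm jn\theta})$. The growth estimate follows from (15).

It remains to check the smoothness of the initial data. On $(-\infty,\ell/4)$ the function $\hat D$ is $C^\infty$ and (7) holds. The sum in (7) is one derivative smoother than $\Phi$, by (3) and the rapid decay of $e^{a_id}$ in $i$. The kernel of the integral in (7), and each of its $d$-derivatives, has a Fourier transform of order $(1+|\omega|)^{-1/2}$. That term therefore gains half a derivative in the local Sobolev scale. By iteration, $\Phi\in C^\infty(-\infty,\ell/4)$, and parabolic regularity gives the same for $\phi$. The solution is smooth across $t=0$, so its initial state is compatible to all orders. This proves Proposition 2 and Theorem 1(b). ∎

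**(4) Stability for small uncertainty**

In this step $n$ is arbitrary, $\mathcal N_0\le\frac12$, and $C$ depends only on $\lambda$. Put

$$\Pi_i(d)=e^{a_id}y_i(t)+d\int_0^1e^{a_id(1-s)}\vartheta_n(s,t)\,ds .$$

The controller is $\Phi_n=\sum_ic_i\Pi_i(\hat D)$, and $\Pi_i(D)=y_i(t+D)$. Hence

$$w_n(1,t+D)=f(t):=\sum_ic_i\big(\Pi_i(\hat D(t))-\Pi_i(D)\big).$$

Only finitely many pairs $(i,n)$ have $a_i\ge-1$. For these, differentiating $e^{a_id(1-s)}y_i(t+Ds)$ in $s$ gives

$$|\Pi_i(d)-\Pi_i(D)|=\Big|(d-D)\int_0^1e^{a_id(1-s)}\dot y_i(t+Ds)\,ds\Big|\le\frac{\mathcal N_0}{\mu_0}\|\dot y_i\|_{L^\infty(t,t+D)}.$$

If $a_i<-1$, then $|a_i|\ge i^2/C$ and $|d\,\Pi_i'(d)|\le|y_i|+2\|\vartheta_n\|_{L^\infty}/|a_i|$. Also $|\log(d/D)|\le2\mathcal N_0$. With $Z(u)=\|\phi_n(u+D)\|+|\Phi_n(u)|$, summation over $i$ yields

$$|f(t)|\le C\mathcal N_0\|Z\|_{L^\infty(t-D,t)}.$$

The heat equation for $w_n$, together with $\Phi_n(t)=f(t)+\int_0^1k(1,\xi)\phi_n(\xi,t+D)\,d\xi$, gives

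$$Z(t)\le Ce^{-t}\|\phi_n(D)\|+|f(t)|+C\int_0^t\frac{e^{-2(t-u)}}{(t-u)^{3/4}}|f(u)|\,du .$$

Let $Z_*$ be the essential supremum of $e^{t/\max\{1,\overline D\}}Z(t)$ over a bounded interval $[0,t_*]$. It is finite by Lemma 1. The last two displays give $Z_*\le C'X_n(0)+C\mathcal N_0Z_*$, where $C'$ depends only on $\lambda,\underline D,\overline D$. For $C\mathcal N_0\le\frac12$ we obtain $Z_*\le2C'X_n(0)$. Squaring and summing over $n$ proves Theorem 1(a). ∎

**(5) Global stability of the normalized law**

Constants now depend on $\lambda,\underline D,\overline D$. The sine expansion of $w_n$, with $\sum_ib_i^2/(i\pi)^4=\frac13$, gives

$$\frac d{dt}\|w\|_*^2\le-\|w\|^2+\tfrac13\|h(0,\cdot,t)\|^2 .$$

By Lemma 1(ii), equation (8) can be multiplied by $(1+s)\bar h_n$, integrated along characteristics, and summed over $n$. Using Lemma 1(iii), we obtain

$$D\frac d{dt}\iint(1+s)|h|^2\le-\|h(0,\cdot,t)\|^2-\|h\|^2+\tilde D\tau+C|\dot{\hat D}|S .$$

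Let $V=D\log(1+E)+\tilde D^2/(2\varrho)$. Since $\tilde D(x-\operatorname{Proj}\{x\})\le0$, it follows that

$$\dot V\le-\Big(\frac{\underline D}{2\overline D}-C|\dot{\hat D}|\Big)\frac S{1+E}.\tag{20}$$

The smoothing estimate in Lemma 1(i) bounds the adaptation speed. For $t\ge3D$,

$$|\tau(t)|\le C\mathcal E(t)\le C\int_{t-3D}^{t-2D}S(u)\,du\le Cm(t)\le CE(t).\tag{21}$$

Hence $|\dot{\hat D}|\le C\varrho$ for $t\ge3D$. For small $\varrho$, the bracket in (20) is then at least $\underline D/(4\overline D)$, so $V(t)\le V(3D)$. Since $\tilde D$ is bounded, this implies

$$E(t)+\tilde D(t)^2\le C_\varrho\big(E(3D)+\tilde D(3D)^2\big).$$

On $[0,3D]$, Lemma 1 bounds $\mathcal E$, $E$ and $|\frac d{dt}\tilde D^2|$ by $C\mathcal E(0)$. Together with (21), this proves the stability estimate.

Since $E$ is bounded, (20) shows that $S$ is integrable in time. Then (21) gives $\mathcal E(t)\to0$. Because $G(u)\le Cu^{-1/2}e^{-n^2u}$ and $e^{a_id}\le Ce^{-n^2\underline D}$, the law (7) gives $|\Phi_n|\le CX_n/(1+|n|)$. Thus $\max_\theta|\Phi|\le C\mathcal E^{1/2}\to0$, and $\vartheta\to0$ uniformly. Heat smoothing and the maximum principle bound $\sup|\phi(t)|$ by a constant times the sum of $\|\phi(t-1)\|$ and the supremum of the boundary data on $[t-1,t]$. Hence $\phi\to0$ uniformly as well. ∎

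## 6 Numerical example

The target formation simulated in [1] has reaction coefficient $30$ and advection coefficient $1$ in its horizontal dynamics. The design parameters are therefore

$$\lambda=29.75,\quad\underline D=0.1,\quad D=2,\quad\overline D=\hat D(0)=4,\quad\varrho=0.05 .$$

**Corollary 1.** *For these parameters, the loop (1), (2), (7), (9) has a real-valued solution with smooth compatible initial data and $\|\phi(t)\|\ge ce^{24t}$, $c>0$.*

This rate exceeds the open-loop growth rate $\mu_0\approx19.88$.

*Proof.* We check the hypotheses of Lemma 3 in Appendix A, in its notation, with $n=1$ and $\mu\approx18.88$. The residues of (4) give

$$c_i=2(-1)^ii^2\pi^2\,\frac{\sinh\sqrt{\lambda-i^2\pi^2}}{\sqrt{\lambda-i^2\pi^2}} .$$

Hence $c_1\approx-191.2$, $c_2\approx0.57$, and $|c_i|\le\lambda i^2\pi^2/(i^2\pi^2-\lambda)<45$ for $i\ge3$. It follows that $190\le G(t)e^{-\mu t}\le193$ for $t\ge0.05$. We may take $\bar c=192$ and $H=21$, and $M\approx2.4\cdot10^{35}$.

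Choose the allowed $W$ nearest to $5\cdot10^{13}$, and $\Gamma=12.5$. Then

$$\epsilon\approx2.975\cdot10^{-6},\quad 10^{-10}<\nu<2.2\cdot10^{-10},\quad q_0>0.158,\quad\kappa<0.0095,$$

so (H3) holds.

The bounds on $G$ give $I(d)\le1.04/(\mu d)$ everywhere, and $I(d)\ge0.7/(\mu d)$ on $[2,4]$. On $[0.1,2]$ we have $|\chi|<5\cdot10^{-17}$, so $|r|<\nu$ and $|\Lambda|<0.002$. On $[2,4]$, $r$ increases from $0$ to $1$. There $\epsilon\Lambda\le\epsilon^2WI<12.2$ when $r\le\epsilon$, and $\Lambda>10^{11}>24\Gamma/\epsilon$ when $r\ge\frac13$. Thus (H1) and (H2) hold.

Lemma 3 gives a root with $24.3<\alpha<24.9$, which differs from every $a_i$. Proposition 2 applies. ∎

The corollary concerns the continuum model and a highly oscillatory initial state. It makes no claim about the particular discretized trajectory plotted in [1].

## 7 Conclusion

For the horizontal formation dynamics with a real reaction coefficient and a lower delay bound kept away from zero, the update law of [1] enlarges the globally tolerable delay uncertainty by at most a constant factor over a frozen estimate. Its local stability theorem therefore cannot be made global. The unbounded input operator does not prevent a global Lyapunov design, since the same controller and the same regressor become globally stabilizing after a dynamic normalization with a small gain. We have not determined whether the diverging initial states contain an open set, or whether divergence can start from a small formation error. These questions, and complex reaction coefficients, are left for future work.

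## Appendix A. The proof of Proposition 1

Write $\mu=\mu_n$, and assume $\overline D\ge1$ and $D<\overline D$. Let $\bar c\ge\sup_i|c_i|$. By (5) there is $H$ such that

$$\sum_i|c_i|(1+|a_i|)e^{a_it}\le HG(t)\qquad(t\ge\underline D/2).$$

Put $M=(\overline D-D)G(\overline D)$, and take $W>0$ with $W\equiv-\pi/2\pmod{2\pi}$ and $10W\le M$. For $d\in[\underline D,\overline D]$ define

$$q(d)=\sqrt{d/\overline D},\qquad q_0=q(\underline D),\qquad\chi(d)=\frac{(d-D)G(d)}M,\qquad r=\frac\chi q,$$

$$I(d)=\int_{1/2}^1(1+s)\frac{G(ds)^2}{G(d)^2}\,ds,\qquad\Lambda=W\chi I,\qquad\epsilon=\lambda\sqrt{\frac{\overline D}{8W}},\qquad\kappa=\frac{20\nu}{\epsilon q_0},$$

$$\nu=\frac{2\lambda^2\overline D+10H\overline D+2\log M}W+\frac{20\bar cW^{3/2}}M\max_d\frac{d+\bar c(\mu^{-1}+0.1)|d-D|e^{\mu d}}{d^{3/2}G(d)} .$$

**Lemma 3.** *Suppose that for some $\Gamma\ge1$ and $d_1\in(\underline D,\overline D)$:*

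- *(H1) $r(d_1)=\epsilon$, $r$ is increasing on $[d_1,\overline D]$, and $-\nu\le r\le\epsilon$ on $[\underline D,d_1]$;*
- *(H2) $-\frac12\le\Lambda\le\Gamma/\epsilon$ on $[\underline D,d_1]$, and $\Lambda\ge24\Gamma/\epsilon$ wherever $r\ge\frac13$;*
- *(H3) $\kappa\le\min\{q_0/2,\,1/(8\Gamma)\}$.*

*Then (14) has a root with $\sigma D=\log\frac M{2W}+\mathrm jW+\langle\frac12\rangle$ at which (S1)–(S3) hold.*

*Proof.* Since $\nu\ge16\epsilon^2$, (H3) gives $320\epsilon\le\kappa\le\frac18$ and $\nu\le\epsilon/160$. By (H1), $|\chi|\le1$ and $-\nu\le r(\underline D)\le0$.

Let $\zeta=\sigma D=\log\frac M{2W}+\mathrm jW+x$ with $|x|\le\frac12$. Then $\mathrm jW/\zeta=1+\langle\nu\rangle$.

*Expansions.* Let $z=\zeta/d$, which includes $z=\sigma$ as the case $d=D$, and put $Y=\operatorname{Im}z$. Then $|z|\le1.001Y$ and

$$|z\pm a_i|\ge\max\{Y,\ i^2\pi^2-Y/2\}\ge\tfrac25(Y+i^2\pi^2),\qquad\sum_i\frac1{|z\pm a_i|}\le1.3\sqrt{\frac dW}.\tag{22}$$

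Formula (4) gives $R(z)=1+\lambda/(2\sqrt z)+\langle\lambda^2/|z|\rangle$, and so

$$R(z)=1+(1-\mathrm j)\epsilon q(d)+\langle\nu\rangle.\tag{23}$$

Next,

$$F_\sigma(t)-F_z(t)=\frac{D-d}\zeta\sum_ic_ie^{a_it}\frac\sigma{\sigma-a_i}\,\frac z{z-a_i},\tag{24}$$

and the product of the last two fractions is $1+\langle3|a_i|\overline D/W\rangle$. For $t\ge\underline D/2$ we therefore have

$$F_\sigma(t)-F_z(t)=\frac{d-D}\zeta G(t)(1+\langle\nu\rangle),\qquad F_\sigma'(t)=G(t)\langle\nu\rangle.\tag{25}$$

*The root.* Put $b=Me^{-\zeta}/\zeta=2e^{-x}(1+\langle\nu\rangle)$. By (12), (23) and (25),

$$v(d)=b\chi(d)(1+\langle\nu\rangle)-(1-\mathrm j)\epsilon q(d)+\langle\nu\rangle .$$

Hence $v(\underline D)+v(\overline D)-2=2(e^{-x}-1)+\langle0.01\rangle$. Since $|e^{-x}-1|>0.39$ on $|x|=\frac12$, Rouché's theorem gives a root of (14). At this root, $b=2+(1-\mathrm j)\epsilon(1+q_0)+\langle7\nu\rangle$, and so

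$$v=2\chi-(1-\mathrm j)\epsilon\beta+\langle11\nu\rangle,\qquad\beta=q-(1+q_0)\chi .\tag{26}$$

In particular $|v|\le3$.

*The function $T$.* Write $v=v(d')$. The second factor in (13) is

$$P(s)=\sum_ic_ie^{a_ids}\Big(v+\frac{a_i}{\sigma-a_i}\Big),$$

and each bracket has modulus at most $6$. Put $U=MG(d)/W^2$. We split (13) into three parts.

For the part containing $R(z)e^{\zeta s}$, use

$$\int_0^1(1+s)e^{\omega s}ds=e^\omega\Big(\frac2\omega-\frac1{\omega^2}\Big)-\Big(\frac1\omega-\frac1{\omega^2}\Big),\qquad\omega=\bar\zeta+a_id .$$

The terms from the endpoint $s=1$ sum to $-2G(d)\overline{(e^\zeta/\zeta)}\,(v+\langle8H\overline D/W\rangle)$. By (22), those from $s=0$ sum to $\langle8\bar c/\sqrt{dW}\rangle$. Also $e^\zeta/\zeta=M/(b\zeta^2)$ and $(2R(z)/b)(\mathrm jW/\zeta)^2=1+\langle4\epsilon\rangle$. This part of $T/U$ is therefore

$$-\operatorname{Re}\big[(1+\langle4\epsilon\rangle)(v+\langle\nu\rangle)\big]=\epsilon q(d')-2\chi(d')+\big\langle10\epsilon|\chi(d')|+13\nu\big\rangle .$$

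The part containing $F_\sigma-F_z$ on $[\frac12,1]$ contributes to $T/U$, by (25) and (26),

$$\Lambda(d)\big(\operatorname{Im}v+\langle8\nu\rangle\big)=\Lambda(d)\big(\epsilon\beta(d')+\langle19\nu\rangle\big).$$

On $[0,\frac12]$, (22) and (24) give $|F_\sigma(ds)-F_z(ds)|\le2\bar c|d-D|e^{\mu d/2}/\sqrt{dW}$. Also $\int_0^{1/2}(1+s)|P|\,ds\le9\bar ce^{\mu d/2}(\mu^{-1}+0.1)/d$. So this last part contributes $\langle\nu\rangle$.

Adding the three parts and dividing by $q(d')\ge q_0$, we obtain

$$\frac{T(d,d')}{Uq(d')}=\underbrace{\epsilon(1+\langle\kappa\rangle)-2r(d')(1+\langle\kappa\rangle)}_{T_1}+\underbrace{\epsilon\Lambda(d)\big(1-(1+q_0)r(d')+\langle\kappa\rangle\big)}_{T_2}.$$

*The signs.* Define $d_2\in(d_1,\overline D)$ by $(1+q_0)r(d_2)=1-1/(4\Gamma)$. Then $r(d_2)\ge\frac38$. Note that $\Lambda\ge-\frac12$ everywhere and $\Lambda(\underline D)\le0$. Hypotheses (H1)–(H3) give the following bounds.

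| Range | $T_1$ | $T_2$ | Sign of $T$ |
|---|---|---|---|
| $d'=\underline D$ | $\ge\frac78\epsilon$ | $\ge-0.6\epsilon$ | $+$ |
| $d'=\overline D$ | $\le-1$ | $\le\epsilon$ | $-$ |
| $d\ge d_2,\ d'\le d_2$ | $\ge-\frac94$ | $\ge3$ | $+$ |
| $d=\underline D,\ d'\ge d_1$ | $\le-\frac58r(d')$ | $\le\epsilon r(d')$ | $-$ |
| $d\le d_1,\ d'\ge d_2$ | $\le-0.65$ | $\le\frac38$ | $-$ |

These are (S1)–(S3). ∎

*Proof of Proposition 1.* Only finitely many $n$ have $\mu_n>0$, so fix one. Let $L=\log\mathcal N_n\to\infty$ along any sequence of parameters allowed in Theorem 1(b). Since $L\le\mu\overline D$, also $\overline D\to\infty$. Implied constants depend only on $\lambda$ and $\delta$. By (5), $H=O(1)$, $G(t)\asymp e^{\mu t}$ for $t\ge\delta/2$, and $I(d)\asymp1/d$.

Take $W\asymp\overline DL^4$, so that $W=O(\overline D^5)$. Eventually, each term of the sequence falls in one of two cases.

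- If $D=\underline D\ge\overline D/2$, then $M\asymp\overline De^L$, $G(d)\ge e^{\mu\overline D/2}$, $|d-D|/M\le e^{-\mu\overline D}$ and $q_0^2\ge\frac12$.
- Otherwise $\overline D-D\ge1$. Then $M\ge e^{\mu\overline D}$, $L\sim\mu\overline D$ and $q_0^{-2}=O(L)$.

In both cases $\log M=O(\overline D)$ and $\log(M/2W)\sim L$, and the second term of $\nu$ is exponentially small in $\overline D$. Hence

$$\nu\asymp L^{-4},\qquad\epsilon\asymp L^{-2},\qquad\kappa/q_0=O(1/L).$$

This gives (H3) for any fixed $\Gamma$. We check (H1) and (H2) on three ranges of $d$.

- On $[\max\{D,\overline D/2\},\overline D]$, the function $r$ increases to $1$ from a value that is zero or exponentially small, and $\Lambda\asymp r/\epsilon^2$.
- On $[D,\overline D/2]$, both $r$ and $\Lambda$ are nonnegative and exponentially small.
- Values $d<D$ occur only when $\overline D-D\ge6\mu^{-1}\log\overline D$. For them, $|\chi(d)|\le C(D-d)e^{-\mu(\overline D-d)}=O(\overline D^{-6})$, so $r=o(\nu)$ and $\Lambda=o(1)$.

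Thus (H1) and (H2) hold with a constant $\Gamma$, and Lemma 3 gives a root with $\alpha D\sim L$.

It remains to avoid the values $a_i$. Let $i_0$ be the number of positive $a_i$. Apply the argument with the allowed $W$ nearest to $4^l\overline DL^4$, for $l=0,\dots,i_0$. Since $\log4>1$, the resulting roots have distinct positive real parts. One of them differs from every $a_i$ and is a switching root. ∎
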